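# A Sensing Capacity Theorem for Noiseless Linear Systems Under Piecewise Continuous Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a noiseless linear plant can be driven to the origin in mean square through a fixed noisy nonlinear sensor. The plant is stabilizable, has no eigenvalue on the unit circle, and is sensed through its $n$ unstable coordinates. The observation law obeys a growth bound, permits a state estimate with bounded mean-square error, and is continuous at the origin except across finitely many hyperplanes, whose normals satisfy a generic observability condition. Let $C$ be the largest directed information rate of the sensor's limit at the origin, and let $R_{\exp}$ be the expansion rate. We prove that $C>R_{\exp}$ suffices for exponential mean-square stabilization. For initial states with a density, $C\ge R_{\exp}$ is necessary, and above this threshold the supremum of the almost-sure decay exponents of the unstable state under stabilizing control is $(C-R_{\exp})/n$. Unlike earlier sufficient conditions, ours requires no log-concavity, no non-Gaussianity penalty and no assumption on the posterior covariance. For one hyperplane and relative degree one, $C$ is the Shannon capacity of a binary-input channel.

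**Index Terms.** Directed information, sensing, feedback control, nonlinear observations.

## I. Introduction

The data-rate theorem states that a feedback link must carry information at least as fast as the unstable modes expand volume [1], [2]. For a noiseless plant and a noisy link, Shannon capacity governs almost-sure stabilization [3], while moment stability generally requires more [4]. The achievability proofs rely on an encoder that can be designed freely.

A physical sensor offers no such freedom, although the controller can still move the state relative to it. Delchamps [5] used this to extract information from a fixed noiseless quantizer. For a scalar unknown and a noisy threshold, the corresponding tools are probabilistic bisection [6], [7] and posterior matching [8], which has also been applied to scalar plants [9]. A vector plant is harder, because the sensor and the dynamics dictate which direction is measured at each time.

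Li, Liu, Xiong, Xu and Liu [10] posed the problem for a general observation law. They showed that mean-square boundedness requires a directed information rate of at least $R_{\exp}$. Their main sufficiency results, Theorems 3 and 4, assert convergence at any larger rate. These assume a strongly log-concave likelihood, a curvature bound on the prior, and a uniformly bounded condition number of the posterior covariance. The sequel [11], the strongest result we know, replaces curvature by the condition that the rate exceed $R_{\exp}+R_{\mathrm{NG}}$, where $R_{\mathrm{NG}}$ measures posterior non-Gaussianity. It still assumes uniform regularity of the posterior covariance, and it adds an overshoot bound to obtain Lyapunov stability. Both results thus rest on assumed properties of the filter.

This paper obtains the threshold $R_{\exp}$ from hypotheses on the plant and sensor alone, together with a matching converse and the optimal decay exponent. We treat stabilizable plants without unit-circle eigenvalues and sensors of the unstable state that are piecewise continuous at the origin. We also assume a growth bound, a generic observability condition and, for sufficiency, a coarse state estimate. These hypotheses neither contain nor are contained in those of [10], [11].

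The directed information is evaluated on the limit of the sensor at the origin. Some change of this kind is unavoidable: Proposition 1 gives a system that satisfies the three assumptions of [10], and its rate condition under zero input, but cannot be driven to the origin.

The main new step shows that when an uncertainty set loses thickness at a positive rate, its diameter must follow. This replaces the condition-number assumption. The proof uses Szemerédi's theorem [12] and the energy-increment argument familiar from regularity lemmas. The controller also borrows noisy bisection from [6], [7] and zooming from [3], [13].

## II. System Model

### A. Dynamics and Sensing

The plant is $x_{t+1}=A_0x_t+B_0u_t$, where $(A_0,B_0)$ is stabilizable and $A_0$ is unstable with no eigenvalue of modulus one. A memoryless sensor produces $y_t$. A *policy* chooses $u_t$ as a measurable function of $y^t=(y_0,\dots,y_t)$ and, if it is randomized, of an independent seed.

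Logarithms are natural and $D$ denotes relative entropy. We use Pinsker's inequality, the Donsker–Varadhan inequality $\mathbb E_{\mathbb P}f\le D(\mathbb P\|\mathbb P_0)+\log\mathbb E_{\mathbb P_0}e^f$, and the data-processing bound
$$D(\mathbb P\|\mathbb P_0)\ge \mathbb P(E)\log\frac1{\mathbb P_0(E)}-\log2 .\tag{1}$$

### B. Canonical Decomposition

The unstable coordinates $z_t\in\mathbb R^n$ satisfy
$$z_{t+1}=Az_t+Bu_t,\qquad R_{\exp}:=\log|\det A|>0,$$
and $(A,B)$ is controllable. We choose coordinates in which $\|Az\|\ge\lambda\|z\|$ for some $\lambda>1$, and put $a=\|A\|$. As in the sufficiency assumptions of [10], the observation law depends only on the unstable coordinates. We denote it by $W_z$.

### C. Definitions of Stabilizability and Capacity

**Definition 1.** The system is *asymptotically mean-square stabilizable* if for every $\epsilon>0$ there are $\epsilon'>0$ and a policy with the following properties.

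1. Stability: $\mathbb E\|x_0\|^2\le\epsilon'$ implies $\sup_t\mathbb E\|x_t\|^2\le\epsilon$.
2. Attractivity: $\mathbb E\|x_t\|^2$ is finite and tends to zero whenever $\mathbb E\|x_0\|^2<\infty$.

The policy may be tuned to $\epsilon$, just as the Bayesian controller of [10] is tuned to the prior.

Fix pairwise nonparallel unit vectors $c_1,\dots,c_p$, with $p\ge0$. We call the hyperplanes $c_i^{\mathsf T}z=0$ *walls*. Let $\sigma(z)\in\{-,0,+\}^p$ list the signs of the numbers $c_i^{\mathsf T}z$.

**Assumption 1 (Piecewise continuity and growth).** There are laws $P_s$ and $Q$ and a constant $K_0$ such that
$$\psi(r):=\sup_{\|z\|\le r}D(W_z\|P_{\sigma(z)})\to0\quad\text{as }r\to0,$$
and $D(W_z\|Q)\le K_0(1+\|z\|^2)$ for all $z$.

**Assumption 2 (Observability from each wall).** The pair $(c_i^{\mathsf T},A^d)$ is observable for all $i$ and all integers $d\ge1$.

Assumption 1 covers $y=g(z)+{}$Gaussian noise, where $g$ is measurable, grows at most linearly, and has a limit at the origin within each sign region. Assumption 2 holds if $A$ has distinct eigenvalues, no ratio of two of them is a root of unity, and no $c_i^{\mathsf T}$ annihilates an eigenvector. It therefore holds for almost every $(A,c_1,\dots,c_p)$, and always when $n=1$.

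The *limit sensor* is $z\mapsto P_{\sigma(z)}$. A *body* is a nonempty bounded open convex set. The *limit experiment from a body $L_0$* runs a deterministic policy on the limit sensor with $z_0$ uniform on $L_0$.

**Definition 2.** The *sensing capacity* is
$$C:=\limsup_{N\to\infty}\ \sup_{\text{policies}}\ \frac1N\sum_{t=0}^{N-1}I(z_t;y_t\mid y^{t-1}),$$
computed in the limit experiment from the unit ball.

The sum is the directed information used in [10]. It equals $I(z_0;y^{N-1})$, because $z_0$ and $z_t$ determine each other given $y^{t-1}$. Signs are unchanged by the substitution
$$z_t\mapsto e^{\delta t}z_t,\qquad u_t\mapsto e^{\delta(t+1)}u_t,\qquad A\mapsto e^{\delta}A.\tag{2}$$
Hence $A$ and $e^\delta A$ have the same capacity.

### D. Uncertainty Sets

In a limit experiment, put $s_t=\sigma(z_t)$, let $\mathcal G_t$ be generated by $(s^{t-1},y^{t-1})$, and define
$$L_{t+1}=A\big(L_t\cap\sigma^{-1}(s_t)\big)+Bu_t .$$
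The law of $y_t$ depends on $z_t$ only through $s_t$. By induction, $L_t$ is almost surely a body and $z_t$ is uniform on $L_t$ given $\mathcal G_t$. Let $r_t$ be the radius of the largest ball in $L_t$, so that $r_{t+1}\le ar_t$. The controller does not see the signs, and in general it does not know $L_t$.

**Definition 3.** A real number $\delta$ is *attainable* if, for every $\eta>0$, there are arbitrarily large $M$ for which some limit experiment, from some body, satisfies
$$\mathbb P\big(\operatorname{diam}L_M\le e^{-\delta M}r_0\big)\ge1-\eta .$$

## III. Necessary Conditions

A convergent loop spends most of its time near the origin. We show that it is consequently limited by the capacity of the limit sensor.

**Theorem 1 (Necessity).** Let Assumptions 1 and 2 hold, and let $z_0$ have a density. If some policy makes $\mathbb E\|z_t\|^2$ finite for all $t$ and convergent to zero, then $C\ge R_{\exp}$. If in addition $\mathbb P(\|z_t\|\le e^{-\gamma t})\to1$ for some $\gamma\ge0$, then
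$$C\ge R_{\exp}+n\gamma .$$

*Proof.* The first claim is the case $\gamma=0$. Condition $z_0$ on a bounded set of positive probability on which its density is bounded. This preserves the hypotheses. Let $L_0$ be a ball containing that set. For each horizon $N$, fix a value of the seed at which
$$\frac1N\sum_{t<N}\mathbb E\|z_t\|^2+\mathbb P(\|z_N\|>e^{-\gamma N})$$
is at most its average over seeds. This quantity is then $o(1)$.

Let $\mathbb P$ be the resulting law of $(z_0,y^{N-1})$. Let $\mathbb P_0$ be its law in the limit experiment from $L_0$ with the same policy, but with $P_s$ replaced by $P_s^N=(1-\alpha)P_s+\alpha Q$. Treating $\|z\|\le r$ and $\|z\|>r$ separately gives
$$D(W_z\|P^N_{\sigma(z)})\le\psi(r)+\log\frac1{1-\alpha}+\Big(K_0+\frac{K_0+\log(1/\alpha)}{r^2}\Big)\|z\|^2 .$$
Let $r$ and $\alpha$ tend to zero slowly enough with $N$. The chain rule then gives $D(\mathbb P\|\mathbb P_0)=o(N)$.

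Fix $\epsilon>0$. Under $\mathbb P_0$, the state $z_N$ is conditionally uniform on $L_N$, so
$$\mathbb P_0\big(\|z_N\|\le e^{-\gamma N},\ r_N>e^{(\epsilon-\gamma)N}\big)\le e^{-n\epsilon N}.$$
By (1), this event has $\mathbb P$-probability $o(1)$. Hence $\mathbb P(r_N>e^{(\epsilon-\gamma)N})\to0$. Since $r_N\le a^Nr_0$ and $\epsilon$ is arbitrary,
$$\mathbb E_{\mathbb P}\log r_N\le-\gamma N+o(N).$$
By Lemma 2, every $\delta\in(-\log\lambda,\gamma)$ is attainable. Lemma 3 gives $C\ge R_{\exp}+n\delta$, and we let $\delta\uparrow\gamma$. ∎

**Corollary 1 (Continuous sensors).** If Assumption 1 holds with $p=0$, the system is not asymptotically mean-square stabilizable.

*Proof.* Assumption 2 is vacuous and $C=0<R_{\exp}$. ∎

The next example shows why information collected far from the origin cannot be counted.

**Proposition 1.** Let $z_{t+1}=2z_t+u_t$ and $z_0\sim\mathcal N(0,1)$. There is a sensor satisfying Assumptions 1–3 of [10] whose directed information rate under zero input exceeds $R_{\exp}$, although:

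1. under zero input, no estimator has vanishing mean-square error;
2. the system is not asymptotically mean-square stabilizable.

*Proof.* Let $y=(z+v,k)$ with $v\sim\mathcal N(0,1)$. Here $k$ is the index of the first success in independent trials, and trial $i\ge1$ succeeds with probability $(1+e^{i(z-\sqrt i)})^{-1}$. Adding an independent uniform variable on $[0,1)$ to $k$ gives an equivalent sensor with a density.

The logistic function and its complement are log-concave, so the log-likelihood is smooth with second derivative at most $-1$. The prior is Gaussian, and scalar condition numbers equal one. The three assumptions of [10] follow.

We have $\mathbb P(k=i)\le e^{-i(z-\sqrt i)}$ and $\mathbb P(k>i)\le e^{-i(\sqrt i-z)}$. For $z\ge2$, the first bound gives $\mathbb P(\sqrt k\le z-1/z)\le z^2e^{-z/2}$. The second gives $\mathbb P(k>i)\le e^{-\sqrt i}$ whenever $\sqrt i\ge z+1/z$. Therefore $\mathbb E(\sqrt k-z)^2=O(z^{-2})$ for $z\ge 2$.

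Under zero input, estimate $z_t$ by $\sqrt{k_t}$ on $\{z_0>2\}$ and by $z_t+v_t$ elsewhere. Revealing this event changes entropy by at most $\log2$, so the Gaussian entropy bound yields
$$h(z_t\mid y^t)\le-\mathbb P(z_0>2)\,t\log2+O(1).$$
Since $I(z_0;y^t)=h(z_0)+t\log2-h(z_t\mid y^t)$, the rate is at least $(1+\mathbb P(z_0>2))\log2>R_{\exp}$.

For $z_0\in[-2,-1]$, the probability that every $k_t$ equals $1$ is bounded below. The error of any estimator is therefore at least a constant times the optimal error from the Gaussian readings alone, with $z_0$ uniform on $[-2,-1]$. Initial states $2^{-t}$ apart give values of $z_t$ one apart, and their Gaussian readings have relative entropy $\frac12\sum_{j\le t}4^{j-t}\le\frac23$. The total variation distance is thus at most $1/\sqrt3$, and the two-point bound proves claim 1.

Finally, $k$ is stochastically increasing in $z$. Hence $\mathbb Ek=O(1+z^2)$, and $\mathbb Ek^2$ is bounded for $z\le2$. Taking $Q=\mathcal N(0,1)\otimes\mathrm{Geometric}(1/2)$ verifies the growth bound in our Assumption 1. Since $|\partial_z\log\mathbb P(k\mid z)|\le k^2$, we also have $D(W_z\|W_0)\le z^2/2+|z|\,\mathbb Ek^2\to0$. Corollary 1 proves claim 2. ∎

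**Remark 1.** Theorems 3 and 4 of [10] do not specify the input under which the rate is evaluated. Proposition 1 shows that they fail if that input may be zero. Conditional entropy controls the expected logarithm of the posterior variance, which can tend to $-\infty$ while the expected variance stays bounded away from zero.

## IV. Sufficient Conditions

### A. Assumptions

The limit sensor says nothing about large states. To recover from rare failures, we need a rough global measurement.

**Assumption 3 (Coarse reading).** There are $\ell\ge1$, $\nu<\infty$ and a measurable map $\phi$ such that, under zero input and from every initial state $z$,
$$\mathbb E\|\phi(y^{\ell-1})-z\|^2\le\nu^2 .$$

This holds if $y_t$ differs from an observable linear output by an error whose second moment is bounded uniformly in the state. The constant $\nu$ may be arbitrarily large.

### B. Theorems

**Theorem 2 (Sufficiency).** Let Assumptions 1–3 hold and let $C>R_{\exp}$. Then the system is asymptotically mean-square stabilizable.

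More precisely, let $0<\gamma<(C-R_{\exp})/n$ and $\epsilon>0$. There are $\beta_0,\epsilon'>0$ and a randomized policy such that, for every law of $z_0$ with finite second moment,
$$\sum_{t\ge0}e^{\beta_0t}\,\mathbb E\big[\|z_t\|^2+\|u_t\|^2\big]<\infty,\qquad \sup_te^{\gamma t}\|z_t\|<\infty\ \text{ a.s.}\tag{3}$$
The sum is at most $\epsilon$ if $\mathbb E\|z_0\|^2\le\epsilon'$. For any given law of $z_0$, a deterministic policy achieves the same.

*Proof.* Choose $\delta\in(\gamma,(C-R_{\exp})/n)$, and then $\eta>0$ such that
$$q:=e^{\gamma}\big(e^{-\delta}+\eta(e^\delta a)^7\big)<1 .$$
Take the routine of Lemma 4, with $T$ so large that $\lambda^T\ge3$ and $e^{\delta T}\ge2$. Put
$$b=(e^\delta a)^T,\qquad \theta=\frac{\log2}{4(\gamma T+\log2)},\qquad \beta=\tfrac14\min\{\log2,\ \gamma T,\ \theta\log(1/q)\}.$$

*Step 1: The controller.* Time is divided into slots of length $T$, and slots are grouped into attempts. An attempt has parameters $H\le\min(H_*,1)$, $h\ge2$ and $\rho_0\le H/b$, where $H_*$ comes from Lemma 4. Number its slots from zero, let $\xi_k$ be the state at the start of slot $k$, and put
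$$H_k=He^{-\gamma Tk},\qquad h_k=he^{\beta k}.$$

In slot $k$, run the routine with scale $\rho_k$ and range $H_k$. Its initial idle steps provide a coarse reading $\hat\xi_k$. Set $\rho_{k+1}=b^3\rho_k$ if the routine raises its flag, and $\rho_{k+1}=e^{-\delta T}\rho_k$ otherwise.

If $\|\hat\xi_k\|>h_k$ or $b\rho_{k+1}>H_{k+1}$, abort and put $\tau=k+1$. If this never happens, $\tau=\infty$. Slot $\tau$ is a reset: take a coarse reading and steer the state to $A^T(\xi_\tau-\hat\xi_\tau)+v$, with $v$ uniform on the ball of radius $2a^T\nu+1$. A new attempt then begins.

For $k<\tau$ we have $b\rho_k\le H_k$, so Lemma 4(a) gives
$$3\|\xi_k\|-H_k\le\|\xi_{k+1}\|\le b\max(\|\xi_k\|,\rho_k).\tag{4}$$
Below, $K$ denotes constants independent of $H,h,\rho_0$ and of the law of $\xi_0$. Constants $K'$ may also depend on $H$ and $h$.

*Step 2: Late failures are rare.* Let $F$ be the first $k\le\tau$ with $\max(b\rho_k,\|\xi_k\|)>H_k$, and let $F=\infty$ if there is none. Define
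$$V_k=\begin{cases}\rho_k,&\|\xi_k\|\le\rho_k,\\ b^4\|\xi_k\|^2/\rho_k,&\|\xi_k\|>\rho_k.\end{cases}$$
Then $V_k\ge\max(\rho_k,\|\xi_k\|)^2/\rho_k$. From (4) and $\rho_k/b\le\rho_{k+1}\le b^3\rho_k$, we get $V_{k+1}\le b^7V_k$ for all $k<\tau$.

For $k<\min(F,\tau)$, the conclusion of Lemma 4(b) holds with conditional probability at least $1-\eta$. When it holds, there are two cases.

- If the flag is not raised, then $V_{k+1}=\rho_{k+1}\le e^{-\delta T}V_k$.
- If it is raised, then $\|\xi_k\|>\rho_k$, and $V_{k+1}\le b^3\|\xi_k\|^2/\rho_k=V_k/b\le e^{-\delta T}V_k$.

The conditional mean of $V_{k+1}^{1/T}$ is therefore at most $qe^{-\gamma}V_k^{1/T}$. Since $F=k$ forces $V_k>H_k/b$, Markov's inequality gives
$$\mathbb P(F=k)\le\mu q^k,\qquad \mu:=\mathbb E\big[(bV_0/H)^{1/T}\big].\tag{5}$$

*Step 3: Failures are detected.* Put $p_k=\mathbb P(F\le k\le\tau)$. If $i<\tau$ and $\|\xi_i\|\ge2h_i$, Chebyshev's inequality gives
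$$\mathbb P(\text{slot $i$ does not abort}\mid\text{past})\le4\nu^2/\|\xi_i\|^2.\tag{6}$$

Suppose that $F=j\le\theta k$ and $3\le k\le\tau$. Then $\|\xi_j\|>H_j$, and by (4) the state at least doubles in each subsequent slot. Thus $\|\xi_{k-2}\|\ge H2^{3k/4-2}$. This exceeds $2h_{k-2}$ once $k$ passes a bound depending on $H$ and $h$. The event $\tau\ge k$ requires that slot $k-2$ did not abort. For such $k$, (5) and (6) give
$$p_k\le\frac{\mu}{1-q}\big(q^{\theta k}+64\nu^2H^{-2}2^{-3k/2}\big).$$
For the remaining $k$ we use $p_k\le\mu/(1-q)$. Hence $p_k\le K'\mu e^{-4\beta k}$ for all $k$.

For $2\le k\le\tau$, (4) gives $\|\xi_k\|\le b^2\max(\|\xi_{k-2}\|,1)$. Split according to whether $\|\xi_{k-2}\|<2h_k$. If it is not, then $F\le k-2$ and (6) applies. We obtain
$$\mathbb E\big[\|\xi_k\|^2;\,F\le k\le\tau\big]\le4b^4\big(h_k^2p_k+\nu^2p_{k-2}\big)\le K'\mu e^{-2\beta k}.\tag{7}$$
If $\tau=k<F$, the coarse reading in slot $k-1$ erred by more than $h_{k-1}/2$. Hence
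$$\mathbb P(\tau=k)\le p_k+4\nu^2/h_{k-1}^2.\tag{8}$$

*Step 4: The cost of one attempt.* Let $J_k$ be the sum of $\|z_t\|^2+\|u_t\|^2$ over slot $k$. For $k<\tau$, we have $J_k\le K(\|\xi_k\|^2+H_k^2)$. The reset has conditional expected cost at most $K(1+\|\xi_\tau\|^2)$.

Before time $F$ we have $\|\xi_k\|\le H_k$. For $k=0,1$, (4) gives $\mathbb E\|\xi_k\|^2\le b^2(H^2+\mathbb E\|\xi_0\|^2)$. Combining these facts with (7) and (8),
$$\Phi:=\mathbb E\sum_{k\le\tau}e^{\beta k}J_k+\mathbb E\big[e^{\beta(\tau+1)};\tau<\infty\big]\le K\big(H^2+h^{-2}+\mathbb E\|\xi_0\|^2\big)+K'\mu .$$
Jensen's inequality gives $\mu^T\le(b/H)(\rho_0+b^4\mathbb E\|\xi_0\|^2/\rho_0)$. For fixed parameters, $\Phi$ is therefore bounded in terms of $\mathbb E\|\xi_0\|^2$. Moreover, given $\epsilon_1>0$, we can choose first $H,h$ and then $\rho_0$ so that
$$\mathbb E\|\xi_0\|^2\le\rho_0^2\quad\Longrightarrow\quad\Phi\le\epsilon_1.\tag{9}$$

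*Step 5: Summing over attempts.* For every attempt after the first, use parameters satisfying (9) with $\epsilon_1=1/2$. Condition on the history before the preceding reset. The new initial state has second moment at most $(3a^T\nu+1)^2$. It has norm at most $\rho_0$ with probability at least $\frac34\big(\rho_0/(2a^T\nu+1)\big)^n$. From any such state, (9) gives $\mathbb P(\tau=\infty)\ge1/2$.

Thus each later attempt conditionally satisfies $\Phi\le K_1$ and $\mathbb P(\tau<\infty)\le1-q_0$, for fixed $K_1$ and $q_0>0$. For small $\beta_1\in(0,\beta]$, Hölder's inequality gives
$$\mathbb E\big[e^{\beta_1(\tau+1)};\tau<\infty\big]\le K_1^{\beta_1/\beta}(1-q_0)^{1-\beta_1/\beta}\le1-q_0/2 .$$
Take $\beta_0=\beta_1/T$. Summing a geometric series over attempts bounds the sum in (3) by $e^{\beta_1}(1+2K_1/q_0)\Phi_1$, where $\Phi_1$ belongs to the first attempt. This bound is finite. By (9), the first attempt can be tuned to make it at most $\epsilon$ whenever $\mathbb E\|z_0\|^2$ is small enough.

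Almost surely some attempt never ends. In that attempt $F=\infty$ almost surely, because $p_k\to0$. Its states are $O(H_k)$, which proves the second part of (3). For a given initial law, fixing a suitable value of the seed preserves both conclusions and the bound on the sum.

Finally, the stable coordinates form a Schur stable system driven by $u_t$. The bound on the inputs in (3) therefore yields Definition 1 for the full state. ∎

Under this policy the optimal estimation error also vanishes exponentially in mean square, since the zero estimate already achieves this. Together, Theorems 1 and 2 identify $(C-R_{\exp})/n$ as the supremum of the almost-sure decay exponents of $z_t$ over mean-square convergent policies, when $z_0$ has a density and $C>R_{\exp}$.

**Corollary 2 (One wall).** Let Assumptions 1–3 hold with $p=1$ and $c_1^{\mathsf T}B\ne0$. Let $C_{\rm Sh}$ be the Shannon capacity of the binary-input channel with output laws $P_+$ and $P_-$. Then $C=C_{\rm Sh}$. In every dimension, the system is asymptotically mean-square stabilizable if $R_{\exp}<C_{\rm Sh}$, and it is not if $R_{\exp}>C_{\rm Sh}$.

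*Proof.* In the limit experiment, $c_1^{\mathsf T}z_t$ has a conditional density given $y^{t-1}$. Hence $I(z_t;y_t\mid y^{t-1})=I(s_t;y_t\mid y^{t-1})\le C_{\rm Sh}$. For $t\ge1$, the input $u_{t-1}$ can shift this density arbitrarily. As in [6], [8], choose the shift that gives $s_t$ the capacity-achieving law. Equality then holds for every $t\ge1$, and Theorems 1 and 2 apply. ∎

For example, suppose $c$ satisfies Assumption 2 and $c^{\mathsf T}B\neq0$. Let $y=g(c^{\mathsf T}z)+{}$Gaussian noise, where $g$ is measurable, $g(x)-x$ is bounded, and the limits $g(0\pm)$ exist. The threshold is then the capacity of the Gaussian channel with the two inputs $g(0-)$ and $g(0+)$. No other feature of $g$ affects it.

**Remark 2.** Neither Assumption 2 nor Assumption 3 can be deleted from Theorem 2.

- Let $A=\operatorname{diag}(3,1.1)$ and $B=I$, and observe the integer part of each coordinate. Assumptions 1 and 3 hold, and bisection gives $C=\log4>R_{\exp}$. Take independent initial coordinates with densities. Theorem 1, applied to the first coordinate with the second as a seed, rules out convergence because $\log2<\log3$.
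- Let $A=1.18$ and $B=1$, and observe the sign of $z$, erased with probability $3/4$. Assumptions 1 and 2 hold, and $C=\frac14\log2>R_{\exp}$. The event that all readings are erased gives $\mathbb Ez_t^2\ge(0.75\cdot1.18^2)^t\operatorname{Var}z_0\to\infty$.

## V. Conclusion

For the plants of Section II under Assumptions 1–3, the directed information capacity of the limit sensor determines both the threshold for asymptotic mean-square stabilization and the optimal almost-sure decay exponent. No regularity of the posterior has to be assumed.

The case $C=R_{\exp}$ remains open. By (2), it occurs for at most one plant in each family $\{e^\delta A\}$. We have not treated unit-circle eigenvalues or sensors that depend on stable modes. Our contracting policies come from an existence argument, so efficient constructions, and formulas for $C$ with several walls, are further problems.

## Appendix: Technical Lemmas

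Assumption 2 is in force throughout. In a limit experiment, let $d_t$ be the distance from $z_t$ to the boundary of $L_t$, and let $w_{ti}\ge2r_t$ be the width of $L_t$ in direction $c_i$. For $x>0$,
$$\mathbb P(d_t\le xr_t\mid\mathcal G_t)\le nx,\qquad \mathbb P(|c_i^{\mathsf T}z_t|\le xr_t\mid\mathcal G_t)\le\frac{2nxr_t}{w_{ti}}\le nx.\tag{10}$$

For the first bound, take $x<1$ and shrink $L_t$ by the factor $1-x$ about the center of a largest inscribed ball. The resulting set has relative volume $(1-x)^n\ge1-nx$, and its points have $d_t>xr_t$. For the second, note that $L_t$ contains two cones over any section normal to $c_i$, with heights summing to $w_{ti}$. The density of $c_i^{\mathsf T}z_t$ is therefore at most $n/w_{ti}$.

Since $A$ expands distances, we also have
$$r_{t+1}\ge d_{t+1}\ge\min\big(d_t,\ |c_1^{\mathsf T}z_t|,\dots,|c_p^{\mathsf T}z_t|\big).\tag{11}$$

We use Szemerédi's theorem [12] in the following form. For every $\alpha>0$ and $n$ there is $l$ such that every subset of $\{1,\dots,l\}$ with at least $\alpha l$ elements contains an $n$-term arithmetic progression.

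**Lemma 1 (Thinning controls the diameter).** For all $\epsilon,\eta>0$ there is $m_0$, independent of the body, the policy and the laws $P_s$, such that for $m\ge m_0$,
$$\mathbb P\big(r_m\le e^{-\epsilon m}r_0,\ \operatorname{diam}L_m>(ea)^mr_0\big)\le\eta .$$

*Proof.* If $p=0$, then $r_t$ never decreases, so assume $p\ge1$. Put $\zeta_{ti}=\log^+(r_t/|c_i^{\mathsf T}z_t|)$. By (11) and $d_t\le r_t$,
$$\log\frac{r_0}{r_m}\le Z:=\log\frac{r_0}{d_0}+\sum_{t<m}\sum_i\zeta_{ti}.$$
For $\kappa>1$, call the pair $(t,i)$ *thin* if $w_{ti}\le\kappa r_t$. Integrating (10) gives
$$\mathbb E\log(r_0/d_0)\le n,\qquad \mathbb E\zeta_{ti}^2\le2n,\qquad \mathbb E[\zeta_{ti};\text{ not thin}]\le2n/\kappa .$$
Let $E$ be the event that fewer than $m/\kappa$ pairs with $t<m$ are thin. Applying Cauchy–Schwarz to the thin pairs,
$$\mathbb E[Z;E]\le n+2npm/\kappa+m\sqrt{2np/\kappa}.$$
Fix $\kappa$ so that this is at most $\eta\epsilon m$ for all large $m$. Then $\mathbb P(E,\ r_m\le e^{-\epsilon m}r_0)\le\eta$.

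Outside $E$, some index $i$ has at least $m/(p\kappa)$ thin times. Take $l$ from Szemerédi's theorem with $\alpha=1/(2p\kappa)$. For $m\ge l$, cover $[0,m)$ by at most $2m/l$ intervals of length $l$. One of them contains at least $\alpha l$ thin times, and hence thin times $t,t+d,\dots,t+(n-1)d$ with $1\le d\le l$.

Write a difference of two points of $L_m$ as $A^{m-t}v$. Then $A^{jd}v$ is a difference of two points of $L_{t+jd}$, so
$$|c_i^{\mathsf T}A^{jd}v|\le\kappa r_{t+jd}\le\kappa a^{t+l}r_0,\qquad0\le j<n .$$
Only finitely many pairs $(i,d)$ can occur. Assumption 2 therefore gives $\|v\|\le\kappa'a^tr_0$, with $\kappa'$ independent of $m$. Thus $\operatorname{diam}L_m\le\kappa'a^mr_0\le(ea)^mr_0$ once $m\ge\log\kappa'$. ∎

**Lemma 2 (From averages to high probability).** Fix a body $L_0$ and numbers $\delta_0>\delta>-\log\lambda$. Along a sequence $N\to\infty$, let $\mathbb P_0$ be the law of $(s^{N-1},y^{N-1})$ in a limit experiment from $L_0$. Its policy may depend on $N$, and it may use observation laws $P_s^N$ converging to $P_s$ in total variation. Suppose there are laws $\mathbb P$ with
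$$D(\mathbb P\|\mathbb P_0)=o(N),\qquad \mathbb E_{\mathbb P}\log r_N\le-\delta_0N+o(N).$$
Then $\delta$ is attainable. In particular, every $\delta$ with $0<\delta<(C-R_{\exp})/n$ is attainable.

*Proof.* The matrix $e^\delta A$ is still expanding and satisfies Assumption 2. By (2), we may assume $\delta=0$ and $\delta_0=6\epsilon>0$. Unmarked expectations refer to $\mathbb P$.

*Truncation.* Let $X_t=\log(r_t/r_{t+1})\ge-\log a$. By (10) and (11), $\mathbb P_0(X_t>x\mid\mathcal G_t)\le n(p+1)e^{-x}$. Hence
$$\mathbb E_{\mathbb P_0}\big[e^{(X_t-S)^+/2}\mid\mathcal G_t\big]\le1+n(p+1)e^{-S}.$$
The Donsker–Varadhan inequality gives
$$\mathbb E\sum_{t<N}(X_t-S)^+\le2Nn(p+1)e^{-S}+o(N).$$
For a large fixed $S\ge\log a$, the variables $\tilde X_t=\min(X_t,S)$ thus lie in $[-S,S]$ and satisfy $\mathbb E\sum_{t<N}\tilde X_t\ge5\epsilon N-o(N)$.

*Choice of a time scale.* Put $J=2+\lceil(1+\log a)/\epsilon\rceil$ and fix a small $\eta_1>0$. Take $k_0$ so large that Lemma 1 holds with $(\epsilon,\eta_1)$ for $m\ge J^{k_0}$. Let $k_1=k_0+\lceil4JS^2/(\epsilon^2\eta_1)\rceil$. Discard fewer than $J^{k_1}$ final steps to make the horizon a multiple of $J^{k_1}$.

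Choose a time uniformly and independently. Let $Y_k$ be the average of $\tilde X$ over the aligned block of length $J^k$ containing it. For large $N$, we have $\mathbb EY_k\ge4\epsilon$. Also,
$$\mathbb E(Y_k-Y_{k+1})^2=\mathbb EY_k^2-\mathbb EY_{k+1}^2 .$$
These terms sum to at most $S^2$. For some $k\in[k_0,k_1)$, the term is therefore at most $\epsilon^2\eta_1/(4J)$.

Put $m=J^k$, and consider a uniformly chosen block of length $Jm$ together with its $J$ sub-blocks of length $m$. By Chebyshev's inequality, with probability at least $1-\eta_1$ every sub-block average is within $\epsilon/2$ of the block average.

Let $E$ be the event that the first sub-block has average at least $2\epsilon$. Since $\mathbb P(Y_{k+1}\ge3\epsilon)\ge\epsilon/S$, we have $\mathbb P(E)\ge\epsilon/S-\eta_1$. On $E$, outside a set of probability $\eta_1$, every later sub-block has average at least $\epsilon$. Each of them then multiplies the inradius by at most $e^{-\epsilon m}$.

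*Change of measure.* Consider a window at a fixed position in the random block, and its conditional laws under $\mathbb P$ and $\mathbb P_0$ given the preceding history. By the chain rule, their expected relative entropy is at most $D(\mathbb P\|\mathbb P_0)$ divided by the number of blocks. This is $o(1)$, because the block length is bounded. By Pinsker's inequality, their expected total variation distance is $o(1)$.

In particular, Lemma 1 applies under $\mathbb P$ to the last sub-block, with error $\eta_1+o(1)$. Let $t$ be the end of the first sub-block and put $M=(J-1)m$. On $E$, outside a set of probability $2\eta_1+o(1)$,
$$\operatorname{diam}L_{t+M}\le(ea)^me^{-(J-2)\epsilon m}r_t\le r_t .$$
For each block, $E$ is $\mathcal G_t$-measurable. Changing measure on the window $[t,t+M)$, we find a block and a history in $E$ for which
$$\mathbb P_0\big(\operatorname{diam}L_{t+M}>r_t\mid\mathcal G_t\big)\le\frac{2\eta_1+o(1)}{\epsilon/S-\eta_1}.$$
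The continuation from this history is a limit experiment from the body $L_t$. Replacing $P_s^N$ by $P_s$ changes the probability by $o(1)$, since $M<J^{k_1}$. As $\eta_1$ is arbitrarily small and $k_0$ is arbitrarily large, attainability follows.

For the last claim, return to the original $A$ and take policies approaching $C$ in Definition 2. Then
$$NC-o(N)\le I(z_0;s^{N-1},y^{N-1})=NR_{\exp}-\mathbb E\log\frac{\operatorname{vol}L_N}{\operatorname{vol}L_0}\le NR_{\exp}-n\,\mathbb E\log r_N .$$
Apply the first claim with $\mathbb P=\mathbb P_0$ and $\delta_0=(C-R_{\exp})/n$. ∎

**Lemma 3 (A short list).** Let $\delta$ be attainable, $\eta\in(0,1)$ and $\Gamma\ge1$, and put $\Theta=3na^n\Gamma/\eta$. For arbitrarily large $M$, there is a randomized policy of length $M+n$ that outputs at most $\Lambda=(pM+1)^n$ points $\xi_j$. Its inputs and output points are bounded by a constant depending on $M$. Under the limit sensor, for every $z_0$ with $\|z_0\|\le\Gamma$,
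$$\mathbb P\Big(\min_j\|A^{M+n}(z_0-\xi_j)\|\le\Theta e^{-\delta M}\Big)\ge1-\eta.\tag{12}$$
Moreover, $C\ge R_{\exp}+n\delta$.

*Proof.* Take an experiment from Definition 3 with error $\eta/3$. Dilate its body and inputs so that $r_0=\Theta$. Truncate the inputs at a level that is exceeded with probability at most $\eta/3$.

Draw $v$ uniformly from $L_0$, and use $n$ open-loop steps to reach $z_n=A^nz_0+v$. By (10), the law of $z_n$ is within $na^n\Gamma/\Theta=\eta/3$ of the uniform law on $L_0$ in total variation. Now run the policy of the experiment, ignoring $v$ and the earlier observations.

Given the applied inputs, the $p$ walls at the $M$ times pull back to known hyperplanes. These divide $L_0$ into at most $\Lambda$ cells, and $L_M$ is the image of the cell containing $z_n$. For each cell, list the point $\xi_j$ for which $A^n\xi_j+v$ is its centroid. This proves (12).

For the last claim, let $\Gamma=1$, put $N=M+n$, and take $z_0$ uniform on the unit ball. If $z_0$ were independent of $(v,y^{N-1})$, the event in (12) would have probability at most $\Lambda\Theta^ne^{-n\delta M-NR_{\exp}}$. By (1),
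$$I(z_0;y^{N-1}\mid v)=I(z_0;v,y^{N-1})\ge(1-\eta)N(R_{\exp}+n\delta)-O(\log N).$$
Some fixed $v$ does at least as well. Let $M\to\infty$ and then $\eta\to0$. ∎

**Lemma 4 (One zoom cycle).** Let Assumption 1 hold, and fix $\ell\geq1$, $\eta\in(0,1)$ and $0<\delta<(C-R_{\exp})/n$. For arbitrarily large $T$, there are constants $G,H_*>0$ and a randomized $T$-step routine with the following properties. The routine takes a scale $\rho>0$ and a range $H\ge\rho$, starts with $\ell$ zero inputs, and may raise a flag. Put $b=(e^\delta a)^T$.

(a) Whatever the observations, $\|z_T-A^Tz_0\|\le b\rho/2$ and $\|u_t\|\le GH$.

(b) Suppose $\|z_0\|\le H\le H_*$. Under the true sensor, with probability at least $1-\eta$, either the flag is raised and $\|z_0\|>\rho$, or it is not raised and $\|z_T\|\le e^{-\delta T}\rho$.

*Proof.* We first use the limit sensor, for which dilation allows us to take $\rho=1$. Write $\xi=z_0$ and $z_t=A^t\xi+v_t$. The controller knows $v_t$ and can give it any value in $n$ steps. Fix $\delta<\delta_1<\delta_2<(C-R_{\exp})/n$.

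*Queries.* Since $C>0$, two open sign regions have different laws. A generic segment joining them crosses the walls one at a time. Hence there is a point $g$, lying on exactly one wall, whose two sides carry laws $P^+\ne P^-$. Let $c$ be the normal of this wall. Rescale $g$ so that the unit ball about it meets no other wall. Choose a set $E$ with $P^+(E)-P^-(E)=\Delta>0$.

A *query with threshold $x$* sets $v_t=G_1Hg-xc$. Then $y_t\sim P^+$ if $c^{\mathsf T}A^t\xi>x$, and $y_t\sim P^-$ if $c^{\mathsf T}A^t\xi<x$, provided that $G_1H>\|A^t\xi\|+|x|$. All thresholds below are bounded once $T$ is fixed, so one constant $G_1$ works for every $\|\xi\|\le H$. The thresholds have continuous laws, so ties have probability zero.

A *group* consists of $n$ queries spaced $n$ steps apart. By Assumption 2, there is $\kappa_0\ge1$ such that
$$\|v\|\le\kappa_0\max_{0\le j<n}|c^{\mathsf T}A^{jn}v|\quad\text{for all }v.\tag{13}$$

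*Phase 1: Testing the scale.* After the idle steps, make $k$ groups of queries, ending at time $T_0=\ell+kn^2$. Use independent thresholds $\omega U$, where $\omega$ is a fair sign and $U$ is uniform on $[a^{T_0},2a^{T_0}]$. The variables
$$Z_t=1+2\omega\,\frac{\mathbf 1_E(y_t)-P^-(E)}{\Delta}$$
are independent and bounded by $1+2/\Delta$, and $\mathbb EZ_t=\mathbb P(|c^{\mathsf T}A^t\xi|>U)$. Raise the flag if their average exceeds $1/(2n)$.

If $\|\xi\|\le1$, all these means are zero. If $\|\xi\|>\Gamma:=2\kappa_0a^{T_0}$, then by (13) each group contains a mean equal to one. Fix $k$ so that, by Chebyshev's inequality, the flag errs in either case with probability at most $\eta/4$. It remains to achieve $\|z_T\|\le e^{-\delta T}$ whenever $\|\xi\|\le\Gamma$.

*Phase 2: Forming a list.* By Lemma 2, $\delta_2$ is attainable. Apply Lemma 3 to $A^{T_0}\xi$, with radius $a^{T_0}\Gamma$ and error $\eta/4$, cancelling $v_{T_0}$ during its first $n$ steps. At time $T_1=T_0+n+M$ we obtain at most $\Lambda$ candidates for $\xi$. With probability at least $1-\eta/4$, one of them, say $\xi_*$, satisfies
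$$\|A^{T_1}(\xi-\xi_*)\|\le\Theta e^{-\delta_2M},$$
where $\Theta$ does not depend on $M$. Condition on such an outcome.

*Phase 3: Selecting an estimate.* Make $k'=\lceil\sqrt M\rceil$ further groups of queries. Put $T=T_1+k'n^2+n$ and $\varepsilon=e^{-\delta_1M}$. Start with uniform weights $\pi$ on the list. For the query at time $t$, let $m_t$ be a weighted median of the numbers $c^{\mathsf T}A^t\xi_j$, and draw the threshold uniformly from $[m_t-\varepsilon,m_t+\varepsilon]$. Update $\pi$ by Bayes' rule as though $\xi$ were on the list, leaving it unchanged if the rule is undefined.

Suppose first that the answers are generated by $\xi_*$. The conditional expected increment of $\log\pi(\xi_*)$ is a relative entropy, so it is nonnegative. Call a query *bad* if $|c^{\mathsf T}A^t\xi_*-m_t|>\varepsilon$. With probability at least $1/2$, the threshold of a bad query separates $\xi_*$ from at least half the weight. By Pinsker's inequality, a bad query therefore has expected increment at least $\Delta^2/4$. The total increase is at most $\log\Lambda$, so the expected number of bad queries is at most $4\Delta^{-2}\log\Lambda=O(\log M)$.

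Choose one of the $k'$ groups uniformly at random, and solve $c^{\mathsf T}A^t\hat\xi=m_t$ at its $n$ times. With probability $1-O(\log M/\sqrt M)$, the group has no bad query. In that case (13) gives
$$\|A^T(\hat\xi-\xi_*)\|\le\kappa_0a^{T-T_1}\varepsilon .$$

The true answers can be coupled to these until a threshold separates the projections of $\xi$ and $\xi_*$. That happens with probability at most $k'n\,a^{T-T_1}\Theta e^{-\delta_2M}/\varepsilon=o(1)$. For large $M$, with conditional probability at least $1-\eta/4$,
$$\|A^T(\xi-\hat\xi)\|\le e^{-\delta_1M+O(\sqrt M)}\le e^{-\delta T}.$$

In the last $n$ steps, make $-v_T$ equal to the projection of $A^T\hat\xi$ onto the ball of radius $b/2$. For large $M$ this ball contains $A^T\xi$ whenever $\|\xi\|\le\Gamma$, so the projection does not increase the error. This proves (a). It also proves (b) for the limit sensor, with error $3\eta/4$.

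Finally, when $\|z_0\|\le H$, part (a) bounds all states during the routine by a constant times $H$, whatever is observed. By Assumption 1 and Pinsker's inequality, a sufficiently small $H_*$ puts each true observation law within $\eta/(4T)$ of its limit in total variation. Coupling the $T$ observations proves (b). ∎
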